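# AN $\tilde O(m^{5/2})$ RANDOMIZED ALGORITHM FOR MULTICOMMODITY NETWORK FLOW PROBLEMS WITH CONVEX LIPSCHITZ COSTS AND ANY NUMBER OF COMMODITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the multicommodity flow problem on a directed network with $m$ arcs whose costs are convex, nondecreasing and $\Lambda$-Lipschitz functions of the total arc flows. We give a randomized algorithm that finds a feasible flow, listed origin by origin, whose cost is within $\varepsilon\Lambda D$ of the optimum, where $D$ is the total demand. It takes $m^{5/2}\log^{O(1)}(m/\varepsilon)$ operations on real numbers, whatever the number of commodities. For a network with $n$ nodes, $O(n)$ arcs and demands between all pairs of nodes, this lowers the exponent of the best bound known to us at high accuracy from $3$ to $5/2$. The algorithm is a variable metric method in the space of arc travel times. It follows a weighted central path whose total weight is governed by the number of arcs alone. Its main constituents are Laplacian systems for single origins and fast matrix multiplication.

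## 1. Introduction

Traffic assignment and minimum delay routing lead to multicommodity flow problems with convex costs and very many commodities. A network with $n$ nodes may have a demand between every pair of them. Even after the commodities with a common origin are merged, $K$ origins and $m$ arcs give $Km$ flow variables.

Fukushima [12] proposed to work with the Lagrangian dual, which has only $m$ variables, the arc travel times. He solved it by a variable metric proximal cutting plane method. His metric comes from the arc costs alone, because the shortest chain term of the dual is piecewise linear, and he gave no bound on the total work. The question behind his approach is how much the small dimension of the dual is worth computationally.

We study this question at high accuracy, where the work may depend on the tolerance only through its logarithm. The symbol $\tilde O$ hides polylogarithmic factors. Bertsimas and Orlin [2] applied polynomial cutting plane methods to the Lagrangian dual. With the methods of [16,20], this takes $\tilde O(m)$ rounds of shortest chain computations and $\tilde O(m^3)$ operations. For linear costs, interior point methods give bounds of roughly $(Km)^\omega$ [9], $(Kn+m)^{5/2}$ [19] and $K^{5/2}m^{1/2}n^{\omega-1/2}$ [5], where $\omega$ is the exponent of matrix multiplication. When $K=n$ and $m=O(n)$, the smallest of these bounds is $\tilde O(n^3)$, and we know of no subcubic one.

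Faster methods exist if polynomial dependence on the tolerance is accepted [13], or for special objective functions [7]. Column generation is used in computational work [1]. At high accuracy, however, two commodities already make the problem as hard as general linear programming [11].

In this paper, we show that $\tilde O(m^{5/2})$ operations suffice for any number of commodities, provided the arc costs are convex, nondecreasing and Lipschitz. The algorithm is randomized, and operations on real numbers are counted at unit cost. For $K=n$, the bound is polynomially smaller than all of the above high accuracy bounds whenever $m\le n^{2-\Omega(1)}$. On a sparse network it is, up to logarithmic factors, the cost of $\sqrt n$ all-pairs shortest chain computations.

The algorithm takes its metric from the Hessian of a smoothed dual function, which includes the shortest chain term. This is the Schur complement familiar from interior point methods for multicommodity flows [6]. We assign to each variable a share of this matrix, and the shares add up to $m$ however many variables there are. If they are used as weights for the central path, the metric changes slowly, and only $\tilde O(\sqrt m)$ changes of the travel times are needed.

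Weighting a central path by leverage scores is due to Lee and Sidford [18]; see [22] for a recent extension. We borrow the primal-dual form with a perturbed exponent from [4], and the exponential potential and lazy updating from [9,18]. The weights in [4,18] add up to about the rank of the whole constraint matrix, which here can be $Kn+m$. Ours are much smaller, and they do not keep the variables of an individual origin stable under a Newton step. We therefore let each origin follow a change of travel times along its own broken line. The amount of recentering is matched to the disturbance, so that the total flows respond in a strongly monotone way even though the weights are known only approximately.

Section 2 states the problem and the main theorem. Section 3 derives a linear program and studies the weights attached to its dual. Sections 4 and 5 describe the algorithm, prove its convergence and supply its subroutines. Section 6 counts the operations and treats arc capacities and delay functions.

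## 2. The Nonlinear Multicommodity Flow Problem

Let a directed network have node set $N$ and arc set $A$, with $m=|A|$ and no loops or isolated nodes. Let $o_1,\dots,o_K$ be the distinct origins, and let $D_{ki}\ge0$ be the demand from $o_k$ to $i\ne o_k$. We suppose that each origin has some positive demand and that $i$ is reachable from $o_k$ whenever $D_{ki}>0$. In particular, $K\le m$. Put $D=\sum_{k,i}D_{ki}$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{a\in A}f_a(X_a),\qquad X_a=\sum_{k=1}^Kx_a^k\\
\text{s.t.}\quad&\sum_{a\in I(i)}x_a^k-\sum_{a\in O(i)}x_a^k=D_{ki}\quad(i\ne o_k),\qquad x_a^k\ge0,
\end{aligned}\tag{1}
$$

where $I(i)$ and $O(i)$ are the sets of arcs entering and leaving $i$. By flow decomposition, (1) is equivalent to the problem with one commodity for each origin-destination pair. Our output is the array $(x_a^k)$.

We count the following as one operation each: real arithmetic, comparison, square root, exponential, logarithm, drawing a uniform or normal random number, and evaluating one $f_a$ at one point.

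**Theorem 1.** Suppose that each $f_a$ is convex and nondecreasing on $[0,\infty)$ and $\Lambda$-Lipschitz on $[0,D]$. Given $\Lambda$ and $0<\varepsilon<1/2$, a randomized algorithm performs $m^{5/2}\log^{O(1)}(m/\varepsilon)$ operations and, with probability at least $1-\varepsilon$, returns a feasible solution of (1) whose cost exceeds the optimal value by at most $\varepsilon\Lambda D$. The solution satisfies $X_a\le D$ for all $a$.

By scaling, we assume $D=\Lambda=1$ until Theorem 1 is proved. The cycles in the flow of one origin can be cancelled in $\tilde O(m)$ operations [21]. Doing this for all origins does not increase the cost and gives $X_a\le1$. Thus only the values of $f_a$ on $[0,1]$ matter.

We first reduce (1) to a few piecewise linear problems, in the spirit of [15]. Let $\delta$ be the largest power of $1/2$ not exceeding $\varepsilon/(12m)$. Given a feasible flow with totals $X_a\le1$, choose a multiple $b_a\in[0,1]$ of $\delta$ with $|b_a-X_a|\le\delta$. Let $\hat f_a$ interpolate $f_a$ linearly between the breakpoints $0$, $1$, $b_a$, and the points $b_a\pm2^j\delta$, $j\ge0$, that lie in $[0,1]$. Then $\hat f_a\ge f_a$ is convex, nondecreasing and $1$-Lipschitz. It has $O(\log(1/\delta))$ segments, each of length at least $\delta$.

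**Proposition 1.** For every $X'\in[0,1]$,

$$\hat f_a\Big(\frac{X_a+X'}2\Big)\le\frac{f_a(X_a)+f_a(X')}2+2\delta.\tag{2}$$

Proof: By the Lipschitz property, it suffices to prove (2) with $b_a$ in place of $X_a$ and $\delta$ in place of $2\delta$. If $|X'-b_a|<\delta$, this follows from the Lipschitz property again. Otherwise there is a breakpoint $b'=b_a+t(X'-b_a)$ with $1/2<t\le1$. The convexity of $\hat f_a$, and then that of $f_a$, give

$$\hat f_a\Big(\frac{b_a+X'}2\Big)\le f_a(b_a)+\frac{f_a(b')-f_a(b_a)}{2t}\le\frac{f_a(b_a)+f_a(X')}2.\qquad\square$$

Consequently, minimizing $\sum_a\hat f_a$ halves the optimality gap, up to an error $2m\delta$.

## 3. Dual Problem and Its Properties

We write the problem with costs $\hat f_a$ as a linear program that has an explicit starting point. For segment $j$ of $\hat f_a$, introduce a variable $y_{aj}$ between $0$ and the length of the segment, with the slope as its cost. For origin $k$, retain only the subnetwork reachable from $o_k$, and impose $0\le x_a^k\le1$. Add artificial arcs $(o_k,i)$ and $(i,o_k)$ for each other node $i$ of this subnetwork. The origins are linked by the $m$ equations

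$$\sum_kx_a^k-\sum_jy_{aj}+y_a^+-y_a^-=0,\qquad a\in A,\tag{3}$$

where $y_a^\pm\ge0$ are also artificial. After adding slack variables for the upper bounds, we obtain a problem of the form

$$\min\ c^Tx\quad\text{s.t.}\quad Mx=0,\quad Gx=d,\quad x\in\mathbb R^p,\ x\ge0,\tag{4}$$

in which $Mx=0$ is (3). The constraints of its dual are

$$s=c+M^Tu+G^T\pi\ge0,\tag{5}$$

and $u\in\mathbb R^m$ plays the role of the travel times in [12].

Put $\nu_0=m(m+2)$. For a bounded variable with cost $c_i\in[0,1]$, upper bound $\ell$ and slack index $i'$, solve

$$x_i^0+x_{i'}^0=\ell,\qquad \nu_0/x_i^0-\nu_0/x_{i'}^0=c_i.$$

The positive solution has $x_i^0,x_{i'}^0\ge\ell/4$. Choose each pair of opposite artificial variables in $[1,m+2]$ so that its equation holds. Give each artificial variable the cost $c_i=\nu_0/x_i^0\ge m$. Then $x^0$ is feasible, and $s_i^0=\nu_0/x_i^0$ satisfies (5) with nonzero multipliers on the upper bound equations only.

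For $L$ a sufficiently large constant multiple of $\log(m/\varepsilon)$, the following conditions hold.

(A1) $G$ is block diagonal with $K+1\le m+1$ blocks, each having at most $mL$ columns. Each block is the incidence matrix of a weakly connected directed graph, loops allowed, with one row deleted.

(A2) Each column of $M$ has at most one nonzero entry, equal to $\pm1$. There are $m$ columns that form an identity matrix in $M$ and vanish in $G$.

(A3) $L\ge1$ and $p\le e^L$. Primal and dual feasible vectors $x^0,s^0\in(0,e^L]^p$ are given, with $x_i^0s_i^0=\nu_0\ge1$ for all $i$.

Condition (A1) holds after the usual row operations. A bounded arc $(i,j)$ becomes a new node, fed from $i$ by the flow and from $j$ by the slack. One further block contains the $y$ variables. There, each segment is a pair of parallel arcs from a common root, and the $y_a^\pm$ are loops. The columns of the $y_a^+$ give (A2).

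**Theorem 2.** Under (A1)–(A3), a randomized algorithm performs $m^{5/2}L^{O(1)}$ operations and changes $u$ at most $m^{1/2}L^{O(1)}$ times. With probability at least $1-e^{-L}$, it returns $x>0$ such that $Gx=d$ and $\|x-\tilde x\|_\infty\le e^{-L}$, where $\tilde x$ is a feasible solution of (4) with cost at most $6pe^{-L}$ above the optimal value.

From now on,

$$\alpha=1/(c_0L),$$

where $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $c_0$. Thus we may use inequalities such as $O(\alpha^2)\le\alpha/4$ and $e^{O(L)}\alpha^{-O(1)}\le e^{1/(2\alpha)}$. The symbol $\tilde O$ hides powers of $1/\alpha$. Products, quotients and powers of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|z\|_B^2=z^TBz$, and $\|h\|_\tau^2=\sum_i\tau_ih_i^2$.

For a positive vector $\rho$, let $R=\operatorname{diag}(\rho)$. Let $V(\rho)$ be the range of $R^{1/2}G^T$, and let $P$ be the orthogonal projector onto it. Note that $P$ is block diagonal. Define

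$$W=(I-P)R^{1/2}M^T,\qquad H(\rho)=W^TW,\qquad Q=WH^{-1}W^T,\qquad\sigma_i(\rho)=Q_{ii}.\tag{6}$$

We denote the $i$th row of $W$ by $W_i$. Since

$$z^TH(\rho)z=\min_\pi\sum_i\rho_i(M^Tz+G^T\pi)_i^2,\tag{7}$$

the matrix $H(\rho)$ is monotone and positively homogeneous in $\rho$. By (A2),

$$(\min_i\rho_i)I\preceq H(\rho)\preceq MRM^T\preceq p(\max_i\rho_i)I.\tag{8}$$

Hence $Q$ is well defined. It is an orthogonal projector of rank $m$ with $PQ=0$, so that $0\le\sigma_i\le1$ and $\sum_i\sigma_i=m$.

The number $\sigma_i$ is the share of variable $i$ mentioned in the introduction. A single share may be very sensitive to $\rho$, but the shares are stable in a weighted mean square sense.

**Proposition 2.** Let $\rho$ vary smoothly, and put $h=\dot\rho/\rho$ and $\Delta=\operatorname{diag}(h)$. Then

$$\dot W=\tfrac12(I-2P)\Delta W,\tag{9}$$

$$\|H^{-1/2}\dot HH^{-1/2}\|_F\le\|h\|_\sigma.\tag{10}$$

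Moreover, if $\mu>0$ and $\tau$ is a positive vector with $\tau\ge\mu\sigma$, then

$$\|\mu\dot\sigma/\tau\|_\tau\le\|h\|_\tau.\tag{11}$$

Proof: Differentiating $P=R^{1/2}G^T(GRG^T)^{-1}GR^{1/2}$ gives

$$\dot P=\tfrac12(I-P)\Delta P+\tfrac12P\Delta(I-P).$$

Therefore $\dot W=\frac12(I-P)\Delta W-\frac12P\Delta W$, which is (9). Since $PW=0$, we get $\dot H=W^T\Delta W$. The left side of (10) thus equals $\|Q\Delta Q\|_F$, which is at most $\|\Delta Q\|_F=\|h\|_\sigma$.

The same formulas give

$$\dot Q=\tfrac12(J\Delta Q+Q\Delta J),\qquad J=I-2P-Q.$$

The symmetric matrix $J$ has eigenvalues in $\{-1,0,1\}$. Since $Q^2=Q$, the number $\dot\sigma_i=(J\Delta Q)_{ii}$ is the inner product of the $i$th rows of $J\Delta Q$ and $Q$. The latter row has norm $\sqrt{\sigma_i}$. Consequently,

$$\sum_i\frac{\mu^2\dot\sigma_i^2}{\tau_i}\le\mu\|J\Delta Q\|_F^2\le\mu\|h\|_\sigma^2\le\|h\|_\tau^2.\qquad\square$$

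A *state* consists of vectors $x,s>0$ satisfying $Gx=d$ and (5), and parameters satisfying

$$e^{-L}/2\le\nu\le\nu_0,\qquad0<\mu\le2p\nu/m.$$

The linking equations need not hold, and we call $r=Mx$ the *excess flow*. With a state we associate

$$\rho=(x/s)^{1-\alpha},\qquad\tau=\nu+\mu\sigma(\rho),\qquad v=\ln(xs/\tau).\tag{12}$$

Unless another argument is shown, $H$, $W$ and $\sigma$ are evaluated at this $\rho$.

The algorithm keeps $v$ small. A change of $x$ and $s$ also moves the target $\tau$, and (11) only says that this effect is nonexpansive. The exponent $1-\alpha$ supplies a strict margin. It costs little, because $\rho_i$ is within a factor $e$ of $x_i/s_i$ as long as $|\ln(x_i/s_i)|\le1/\alpha$.

**Proposition 3.** Suppose that a state satisfies $\|v\|_\infty\le\alpha^2$, $\|\ln(x/s)\|_\infty\le1/\alpha$, and $\|r\|_{H^{-1}}\le\zeta\sqrt\mu$ with $\zeta\le1/4$. Then:

(i) Problem (4) has a feasible solution $\tilde x$ with $|\tilde x_i-x_i|\le2\zeta x_i$ for all $i$, whose cost is within $6p\nu$ of the optimal value.

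(ii) All of $x_i$, $s_i$, $x_i/s_i$ and $s_i/x_i$ are at most $e^{O(L)}$. In particular, $\|\ln(x/s)\|_\infty<1/\alpha$.

Proof: Put $\tilde x=x-R^{1/2}WH^{-1}r$. Since $GR^{1/2}W=0$ and $MR^{1/2}W=H$, we have $G\tilde x=d$ and $M\tilde x=0$. Also,

$$|\tilde x_i-x_i|\le\zeta\sqrt{\rho_i\mu\sigma_i}\le\zeta\sqrt{e\,x_i\tau_i/s_i}\le2\zeta x_i.$$

Thus $\tilde x$ is feasible. Its duality gap is $\tilde x^Ts\le2\sum_i\tau_i=2(p\nu+m\mu)\le6p\nu$, which proves (i).

Feasibility gives $(\tilde x-x^0)^T(s-s^0)=0$, and hence $\tilde x^Ts^0+s^Tx^0\le7p\nu_0$. It follows that $x_i\le14px_i^0$ and $s_i\le7ps_i^0$. Together with $x_is_i\ge e^{-L}/4$, this proves (ii). □

## 4. Algorithm for Solving the Dual Problem

The algorithm has major and inner iterations. A major iteration uses a fixed metric $B=(CC^T)^{-1}$ that approximates $H$. It changes the parameters $\mu,\nu$ slightly. Its inner iterations then reduce the excess flow by steps $u\leftarrow u+\alpha^4B^{-1}r$.

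Two randomized subroutines act on a single block, each in $\tilde O(m)$ operations. They require the entries of their scaling vector $\rho$ to lie in $[e^{-1/\alpha},e^{1/\alpha}]$.

*Split.* Given $\rho$ and a vector $q$ on the block, it returns $q^\parallel\in V(\rho)$ and $q^\perp\in V(\rho)^\perp$ with

$$\|q-q^\parallel-q^\perp\|\le e^{-1/\alpha^2}\|q\|.\tag{13}$$

*Estimate.* Provided that $C^TH(\rho)C\preceq2I$, it returns, for each $i$ in the block, a number $\hat\sigma_i\ge0$ with

$$\big|\sqrt{\hat\sigma_i}-\|W_iC\|\big|\le\alpha^5\|W_iC\|+e^{-1/\alpha}.\tag{14}$$

Section 5 describes these subroutines and the choice of $C$. In the present section, we assume that every call succeeds.

Put $\lambda=\alpha^{-3}$. We measure the size of $v$ by

$$\Psi=\sum_i2\cosh(\lambda v_i).$$

The basic operation is a *move*, with data $z\in\mathbb R^m$ and $\kappa\ge0$. It lasts one unit of time, during which $\dot u=z$. The number $\kappa$ allows for a simultaneous change of $\mu$ and $\nu$. The vectors $x$ and $s$ travel along broken lines.

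At the start of a move, and at certain later instants, a block is *refreshed*. This means that we store its current values as $\bar x,\bar s$, put $\bar w=\bar x\bar s$, and call Estimate with the $\rho$ of (12). On the block we then set

$$\bar v_i=\ln\frac{\bar w_i}{\nu+\mu\hat\sigma_i},\qquad g_i=-\frac{\operatorname{sgn}(\bar v_i)\,e^{\lambda|\bar v_i|}}{\sqrt{\bar w_i}},\qquad q_i=\sqrt{\bar x_i/\bar s_i}\,(M^Tz)_i,\tag{15}$$

with $\operatorname{sgn}(0)=1$. Finally, we apply Split to $g$ and $q$ with the scaling $\bar x/\bar s$.

The most recent data of all blocks together form vectors in $\mathbb R^p$. The velocities are

$$
\begin{aligned}
\dot x&=\sqrt{\bar x/\bar s}\;\xi,&\qquad\xi&=\beta g^\perp-q^\perp,\\
\dot s&=\sqrt{\bar s/\bar x}\;\eta,&\qquad\eta&=\beta g^\parallel+q-q^\parallel.
\end{aligned}\tag{16}
$$

The scalar $\beta\ge0$ is common to all blocks and is determined by

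$$\beta\|g\|=(1-\alpha/2)\|\xi-\eta\|+2\kappa.\tag{17}$$

Here $g\ne0$, and $\|g^\perp-g^\parallel\|=\|g^\perp+g^\parallel\|\le(1+\alpha^3)\|g\|$. Hence the left side of (17) minus the right side increases strictly with $\beta$, from a nonpositive value to $+\infty$. Its unique zero is found from a quadratic equation. By construction, $G\dot x=0$ and $\dot s-M^Tz$ lies in the range of $G^T$, so the equations required of a state are preserved exactly.

Let $\xi^k,\eta^k$ be the parts of $\xi,\eta$ in block $k$. This block is refreshed again when

$$\int\big(\|\xi^k\|+\|\eta^k\|\big)\,dt,\tag{18}$$

taken since its last refresh, reaches $\alpha^5\sqrt\nu$. In this threshold, $\nu$ has its value from the start of the major iteration. We recompute $\beta$ after every refresh. Between refreshes, all velocities in (16) are constant.

With $\theta=\alpha^{12}/\sqrt m$, the algorithm is as follows.

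Step 1: Set $x=x^0$, $s=s^0$, $\nu=\nu_0$, $\mu=\alpha^3\nu_0$ and $l=0$.

Step 2: Obtain $C=C_l$ with $\|C^THC-I\|\le10\alpha^6$ as in Section 5.3.

Step 3: Perform a move with $z=0$ and $\kappa=\alpha^{11}\sqrt\mu$. If $\mu<p\nu/m$ at its start, let $\dot\mu=\theta\mu$ and $\dot\nu=0$ during the move. Otherwise let $\dot\mu=-\theta\mu$ and $\dot\nu=-\theta\nu$.

Step 4: Repeat $\lceil\alpha^{-7}\rceil$ times: compute $r=Mx$ and perform a move with $z=\alpha^4CC^Tr$ and $\kappa=0$, keeping $\mu,\nu$ fixed.

Step 5: If $\nu\le e^{-L}$, return $x$. Otherwise increase $l$ by one and go to Step 2.

The ratio $\mu/\nu$ first rises to about $p/m$ and then stays constant while $\nu$ falls. The number of major iterations is therefore at most

$$\big(4L+3\ln(1/\alpha)\big)/\theta+2\le\sqrt m\,\alpha^{-13}.\tag{19}$$

Within a major iteration, $\mu$ and $\nu$ vary only by factors $e^{\pm\theta}$. Furthermore, in every move,

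$$\|(\dot\nu+\dot\mu\sigma)/\tau\|_\tau\le\kappa.\tag{20}$$

Indeed, the square of the left side is at most $\theta^2m\mu$ in the first case of Step 3, and equals $\theta^2(p\nu+m\mu)\le2\theta^2m\mu$ in the second. This is where the identity $\sum_i\sigma_i=m$ permits a step of order $1/\sqrt m$.

We call a major iteration *regular* up to a given instant if, until then,

$$\Psi\le e^{1/\alpha},\quad\|C^THC-I\|\le\alpha^5,\quad\|r\|_{B^{-1}}\le\alpha^9\sqrt\mu,\quad\|\ln(x/s)\|_\infty\le1/\alpha.\tag{21}$$

The first inequality implies $\|v\|_\infty\le\alpha^2$, and so $\bar w_i\ge\nu/2$. We have $\dot x/\bar x=\xi/\sqrt{\bar w}$ and $\dot s/\bar s=\eta/\sqrt{\bar w}$. The refresh rule and (7) therefore give, with $\bar H=H(\bar x/\bar s)$,

$$\frac{x_i}{\bar x_i},\ \frac{s_i}{\bar s_i}=1+O(\alpha^5),\qquad\frac{\bar w_i}{\tau_i}=1+O(\alpha^2),\qquad\tfrac14B\preceq\bar H\preceq4B.\tag{22}$$

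In particular, $x$ and $s$ remain positive.

The next two propositions explain the equality in (17). The correction $\beta g$ is small enough for the excess flow to respond monotonically to $u$, and large enough to keep $v$ under control.

**Proposition 4.** Put $\gamma=\beta\|g\|$. As long as the major iteration is regular,

$$\|\xi+\eta-\beta g\|\le\alpha^2\gamma,\qquad\|\xi\|,\|\eta\|\le2\gamma,\qquad\|\dot r\|_{B^{-1}}\le4\gamma,\tag{23}$$

$$\gamma\le18(\|z\|_B+\kappa)/\alpha.\tag{24}$$

If $\kappa=0$, then also

$$z^T\dot r\le-\alpha\|z\|_B^2/128.\tag{25}$$

Proof: Let $\bar V=V(\bar x/\bar s)$ and $\zeta=\|z\|_{\bar H}$. By (7), $\zeta$ is the distance from $q$ to $\bar V$. Since $\eta\in q+\bar V$, we have $\zeta\le\|\eta\|$. By (8), $\|q\|\le e^{O(1/\alpha)}\zeta$. Thus (13) yields

$$\|\xi+\eta-\beta g\|\le\alpha^3(\gamma+\zeta).$$

Equation (17) gives $\|\xi-\eta\|\le2\gamma$. Hence $\|\xi\|$, $\|\eta\|$ and $\zeta$ are all at most $\frac12\big(3\gamma+\alpha^3(\gamma+\zeta)\big)$. It follows that $\zeta\le2\gamma$, and that the first two assertions of (23) hold.

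Since $\xi\perp\bar V$, every $z'\in\mathbb R^m$ satisfies

$$z'^T\dot r=\big(\sqrt{\bar x/\bar s}\,M^Tz'\big)^T\xi\le\|z'\|_{\bar H}\|\xi\|\le4\gamma\|z'\|_B.$$

This completes (23).

By (13) and (16), $\|\xi-\eta\|\le(1+\alpha^3)\gamma+3\zeta$. Substitution in (17) gives $\alpha\gamma/3\le3\zeta+2\kappa$. As $\zeta\le2\|z\|_B$, we obtain (24).

Finally, $G\dot x=0$ implies $z^T\dot r=\dot s^T\dot x=\eta^T\xi$. If $\kappa=0$, then $\|\xi-\eta\|\ge(1+\alpha/2)\gamma$ by (17), and therefore

$$4\eta^T\xi=\|\xi+\eta\|^2-\|\xi-\eta\|^2\le\big((1+\alpha^2)^2-(1+\alpha/2)^2\big)\gamma^2\le-\alpha\gamma^2/2.$$

Now (25) follows from $\gamma\ge\zeta/2\ge\|z\|_B/4$. □

**Proposition 5.** As long as the major iteration is regular, $\dot\Psi\le0$ whenever $\Psi\ge e^{1/\alpha}/4$.

Proof: We first show that the stored estimates remain accurate:

$$\|v-\bar v\|_\infty=O(\alpha^5).\tag{26}$$

Put $\tau_i'=\nu+\mu\|W_iC\|^2$, with $\mu,\nu$ frozen at the start of the major iteration. By (21), $\tau_i'=(1+O(\alpha^5))\tau_i$ throughout. Hence (14) and $\mu/\nu\le2p$ give (26) on a block at the instant of its refresh.

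Let $i$ belong to block $k$, and let $h=\dot\rho/\rho=(1-\alpha)(\dot x/x-\dot s/s)$. The matrix $I-2P$ is orthogonal and block diagonal. Thus (9) and (22) give

$$\Big|\frac d{dt}\sqrt{\tau_i'}\Big|\le\sqrt\mu\,\|\dot W_iC\|\le\frac12\Big(\sum_{j\in\text{block }k}\mu\|W_jC\|^2h_j^2\Big)^{1/2}=O(\|\xi^k\|+\|\eta^k\|).$$

Until the next refresh, $\sqrt{\tau_i'}$ therefore changes by $O(\alpha^5\sqrt\nu)$, which is a relative change of $O(\alpha^5)$. By (22), the relative change of $x_is_i$ is also $O(\alpha^5)$. This proves (26).

Next, (22) and (23) imply

$$\big\|\sqrt{\bar w}\,(\dot x/x+\dot s/s)-\beta g\big\|=O(\alpha^2\gamma),\qquad\|h\|_\tau\le(1-\alpha)\|\xi-\eta\|+O(\alpha^2\gamma).\tag{27}$$

By (11), (20), (22) and (17),

$$\|\sqrt{\bar w}\,\dot\tau/\tau\|\le(1-\alpha)\|\xi-\eta\|+\kappa+O(\alpha^2\gamma)\le(1-\alpha/2)\gamma+O(\alpha^2\gamma).$$

Since $\dot v=\dot x/x+\dot s/s-\dot\tau/\tau$, we conclude that

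$$\sqrt{\bar w}\,\dot v=\beta g+\chi,\qquad\|\chi\|\le(1-\alpha/4)\gamma.\tag{28}$$

Put $g^*=-2\sinh(\lambda v)/\sqrt{\bar w}$. By (15) and (26),

$$|g_i^*-g_i|\le O(\alpha^2)|g_i|+2/\sqrt{\bar w_i}.$$

If $\Psi\ge e^{1/\alpha}/4$, then $e^{\lambda|\bar v_i|}\ge e^{1/\alpha}/(16p)$ for some $i$. The entries of $\bar w$ are within a factor $O(p)$ of one another. Hence $\|1/\sqrt{\bar w}\|\le\alpha^2\|g\|$, and so $\|g^*-g\|=O(\alpha^2)\|g\|$. Using (28), we obtain

$$-\dot\Psi/\lambda=g^{*T}(\beta g+\chi)\ge\big(\alpha/4-O(\alpha^2)\big)\gamma\|g\|\ge0.\qquad\square$$

We can now analyze a whole major iteration.

**Proposition 6.** Suppose that Step 2 succeeds and that, at the start of a major iteration,

$$\Psi\le\tfrac12e^{1/\alpha},\qquad\|r\|_{H^{-1}}\le e^{-1/\alpha}\sqrt\mu,\qquad\|\ln(x/s)\|_\infty<1/\alpha.\tag{29}$$

Then the iteration is regular throughout, and (29) holds again at its end. It contains $\tilde O(K+1)$ refreshes, and

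$$\int\|H^{-1/2}\dot HH^{-1/2}\|_F\,dt\le\alpha^7,\tag{30}$$

where the integral is over all of its moves.

Proof: The inequalities (21) hold strictly at the start. Consider any initial period in which the iteration is regular. All estimates below refer to this period.

In Step 3, (24) gives $\gamma=O(\alpha^{10}\sqrt\mu)$. Hence $\|r\|_{B^{-1}}=O(\alpha^{10}\sqrt\mu)$ by (23).

Suppose that a move of Step 4 starts with $\|r\|_{B^{-1}}=\varrho$. Then $\|z\|_B=\alpha^4\varrho$, so that $\gamma\le18\alpha^3\varrho$ and $\|\dot r\|_{B^{-1}}\le72\alpha^3\varrho$. By (25), the norm $\varrho_+$ at the end of the move satisfies

$$\varrho_+^2\le\varrho^2-\alpha^5\varrho^2/64+(72\alpha^3\varrho)^2,\qquad\text{whence}\qquad\varrho_+\le(1-\alpha^5/200)\varrho.\tag{31}$$

Thus $\|r\|_{B^{-1}}=O(\alpha^{10}\sqrt\mu)$ during the whole period. Summing a geometric series gives

$$\int\gamma\,dt=O(\alpha^8\sqrt\mu).\tag{32}$$

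By (10) and (27), the integrand of (30) is at most $\|h\|_\tau/\sqrt\mu=O(\gamma/\sqrt\mu)$. So (30) holds for the period. In particular, $H$ stays within factors $e^{\pm\alpha^7}$ of its initial value, and $\|C^THC-I\|\le11\alpha^6$. Proposition 5 gives $\Psi\le e^{1/\alpha}/2$. Proposition 3(ii) gives $\|\ln(x/s)\|_\infty<1/\alpha$.

By the Cauchy–Schwarz inequality and (23), the integrands of (18) add up to at most $4\gamma\sqrt{K+1}$ over all blocks. By (32), the refresh rule therefore causes $O(\sqrt{(K+1)\mu/\nu})$ refreshes. This is $\tilde O(K+1)$, because $\mu/\nu\le2p/m\le2(K+1)L$. The refreshes at the starts of moves also number $\tilde O(K+1)$.

We have shown that refreshes cannot accumulate, and that none of the inequalities (21) can become tight. By continuity, the iteration is regular to its end. Finally, by (31), Step 4 multiplies $\|r\|_{B^{-1}}$ by at most $e^{-1/(200\alpha^2)}$, which restores (29). □

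Condition (29) holds after Step 1, since there $r=0$, $\|v\|_\infty\le\alpha^3$ and $\|\ln(x/s)\|_\infty\le2L$.

## 5. Remarks on the Algorithm

This section supplies the subroutines. Each call described below fails with probability $O(e^{-1/\alpha})$. We call an error *negligible* if it is at most $e^{O(1/\alpha)-1/\alpha^2}$.

### 5.1. Solving the block subproblems

We use the theorem of Spielman and Teng [24]. Given a positive definite, diagonally dominant matrix $S$ with $\ell$ nonzero entries and a vector $b$, it finds $\tilde\pi$ with $\|\tilde\pi-S^{-1}b\|_S\le\epsilon\|S^{-1}b\|_S$ in an expected number $\ell\log^{O(1)}\ell\cdot\log(1/\epsilon)$ of operations.

On one block, take $S=GRG^T$ and $b=GR^{1/2}q$, and put $q^\parallel=R^{1/2}G^T\tilde\pi$. Then $\|q^\parallel-Pq\|\le\epsilon\|q\|$. The flow $R^{1/2}(q-q^\parallel)$ has node imbalances $GR^{1/2}(Pq-q^\parallel)$. Cancel them along a spanning tree, and multiply the resulting circulation by $R^{-1/2}$ to obtain $q^\perp$. This vector lies in $V(\rho)^\perp$ and differs from $q-q^\parallel$ by at most $e^{O(1/\alpha)}\epsilon\|q\|$.

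The choice $\epsilon=e^{-2/\alpha^2}$ gives (13). Since (13) can be checked, $O(1/\alpha)$ independent trials with a time limit give the required failure probability.

### 5.2. Evaluation of the weights

As in [23], we estimate row norms from a few matrix-vector products. Multiplying $C$ by a new random vector at every refresh would cost too much. Following an idea of [8], we sample from a fixed table instead.

At the outset, draw an $m\times m'$ standard normal matrix $\Gamma$, where $m'=\lceil m\alpha^{-14}\rceil$. Along with $C$, we store $Y=C\Gamma$. Consider the event that, for every halfspace of $\mathbb R^m$, the fraction of columns of $\Gamma$ in it is within $\alpha^6$ of its normal probability. By the Vapnik–Chervonenkis inequality [26], this event fails with probability at most

$$4(2m'+1)^{m+1}e^{-m'\alpha^{12}/8}\le e^{-1/\alpha}.$$

We assume that it holds. We also assume $\|\Gamma\|\le e^{1/\alpha}$, which fails with smaller probability.

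Estimate chooses $\lceil\alpha^{-14}\rceil$ column indices $j$ independently and uniformly. For each, it calls Split to compute the part of

$$WY_j=(I-P)R^{1/2}M^TY_j$$

that belongs to the block. It then takes for $\sqrt{\hat\sigma_i}$ the median of the computed numbers $|W_iY_j|$, divided by the median of the absolute value of a standard normal variable.

We have $W_iY_j=(W_iC)\Gamma_j$. The halfspace property holds for all vectors $W_iC$ at once, including those that depend on $\Gamma$. By Hoeffding's inequality for the new indices, the exact median gives $(1+O(\alpha^6))\|W_iC\|$, except with probability $4e^{-2/\alpha^2}$ for each $i$. By (8) and $C^THC\preceq2I$, we have $\|C\|\le e^{O(1/\alpha)}$, so the error from Split is negligible. This proves (14). The work is $\tilde O(m)$.

### 5.3. Choice of the metric

Forming $H$ by solving $m$ systems in each block would take $\tilde O(Km^2)$ operations. We use row sampling [23] in its place.

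**Proposition 7.** Suppose that $\|\ln\rho\|_\infty\le1/\alpha$, $C^THC\preceq2I$, and $Y=C\Gamma$ is available. In $\tilde O(m^2)$ operations, we can compute a matrix $\tilde W$ with $\tilde O(m)$ rows such that, except with probability $O(e^{-1/\alpha})$,

$$\|C^T(\tilde W^T\tilde W-H)C\|\le\alpha^8.\tag{33}$$

Proof: Apply Estimate to all blocks. Let $\psi_i$ be probabilities proportional to $\hat\sigma_i+1/p$. Since $\sum_i\|W_iC\|^2\le2m$, (14) implies $\|W_iC\|^2=O(m\psi_i)$.

Draw $m''=\lceil m\alpha^{-18}\rceil$ independent indices from this distribution, and form the rows $W_i/\sqrt{m''\psi_i}$. Their contributions to $C^T\tilde W^T\tilde WC$ are positive semidefinite, have norm $O(\alpha^{18})$, and have expected sum $C^THC\preceq2I$. By the matrix Bernstein inequality [25], a deviation above $\alpha^8/2$ has probability at most $2m\,e^{-\Omega(\alpha^{-2})}$.

Each sampled row is the transpose of $MR^{1/2}(I-P)\mathbf e_i$, where $\mathbf e_i$ is a unit coordinate vector. One call of Split computes it with negligible error. □

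Let $H_l$ be the value of $H$ at the start of major iteration $l$. We use the fact that square matrices of order $m$ can be multiplied in $O(m^{2.4})$ operations [10]. By the standard block recursions, the same bound covers inverses, Cholesky factors and bases of column spaces.

We compute $C_0$ by halving a regularization term, as in [17]. Start with $\chi=e^{2/\alpha}$ and $C=\chi^{-1/2}I$, so that

$$\tfrac12I\preceq C^T(H_0+\chi I)C\preceq2I.$$

Apply Proposition 7 and halve $\chi$. Choose a new $C$ with $C^T(\tilde W^T\tilde W+\chi I)C=I$, and recompute $Y$. By (33), we now have $\|C^T(H_0+\chi I)C-I\|=O(\alpha^8)$, so the step can be repeated. After $O(1/\alpha)$ steps, $\chi\le e^{-2/\alpha}$, and (8) gives $\|C_0^TH_0C_0-I\|\le\alpha^7$. The work is $\tilde O(m^{2.4})$.

The later matrices are obtained by corrections of low rank. Making large corrections only rarely is the principle of inverse maintenance [9,19]. Here the rows of $W$ change direction as well as length, so we give the construction in full.

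Let $l\ge1$, and let $2^j$ be the largest power of $2$ dividing $l$. Apply Proposition 7 with $C_{l-1}$ and $H_l$, and keep

$$E=C_{l-1}^T\tilde W^T\tilde WC_{l-1}-I$$

in product form. Put $n_j=6\cdot5^j$. If $n_j\ge m$, let $\Pi=I$. Otherwise, draw an $m\times n_j$ standard normal matrix $\Omega$, and let $\Pi$ be the orthogonal projector onto the range of $E^\ell\Omega$, where $\ell=\lceil\alpha^{-4}\rceil$. This is randomized subspace iteration [14]. Set

$$F=(I-\tfrac12\Pi)E\Pi,\qquad C_l=C_{l-1}(I-F),\tag{34}$$

and update $Y$ accordingly. The rank of $F$ is at most $n_j$.

**Proposition 8.** Let $b(l)$ be the number of ones in the binary expansion of $l$. Suppose that $l\le\sqrt m\,\alpha^{-13}$, that (30) held in all earlier major iterations, and that all earlier calls succeeded. Then, except with probability $O(e^{-1/\alpha})$,

$$\|C_l^TH_lC_l-I\|\le\phi_l:=5\alpha^7(1+b(l))\le10\alpha^6.\tag{35}$$

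The first $l$ updates (34) take $\tilde O(lm^2)$ operations in total.

Proof: The last inequality in (35) holds because $b(l)\le1/\alpha$. We prove the first by induction, the case $l=0$ being known. For $l\ge1$, (30), (33) and the induction hypothesis give $\|E\|\le\alpha^5$.

Put $l'=l-2^j$, so that $b(l)=b(l')+1$. For any path of positive definite matrices, the integral in (30) is at least the Euclidean norm of the logarithms of the generalized eigenvalues of its endpoints [3, Chap. 6]. Hence at most $4^j$ generalized eigenvalues of $H_l$ relative to $H_{l'}$ lie outside $[e^{-\alpha^7},e^{\alpha^7}]$. The two quadratic forms thus agree within factors $e^{\pm\alpha^7}$ on a subspace $\mathcal S$ of codimension at most $4^j$.

Counting the updates strictly between $l'$ and $l$, we also find

$$\operatorname{rank}(C_{l-1}-C_{l'})\le\sum_{i<j}2^{j-1-i}n_i\le2\cdot5^j.$$

The vectors $z$ with $C_{l-1}z=C_{l'}z\in\mathcal S$ therefore form a subspace of codimension at most $3\cdot5^j$. On this subspace,

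$$|z^TEz|\le\phi\|z\|^2,\qquad\phi=\phi_{l'}+3\alpha^7.$$

By the minimax principle, at most $n_j$ eigenvalues of $E$ exceed $\phi$ in absolute value.

Suppose $n_j<m$. In an orthonormal eigenbasis, write $E=\operatorname{diag}(E_1,E_2)$, where $E_1$ has order $n_j$ and $\|E_2\|\le\phi$. Partition $\Omega$ into $\Omega_1,\Omega_2$ accordingly. The reciprocal norm of each row of $\Omega_1^{-1}$ is distributed as the absolute value of a standard normal variable. Hence $\|\Omega_2\Omega_1^{-1}\|\le e^{2/\alpha}$, except with probability $O(e^{-1/\alpha})$.

A unit vector $z=(z_1,z_2)$ with $\Pi z=0$ satisfies $z_1^TE_1^\ell=-z_2^TE_2^\ell\Omega_2\Omega_1^{-1}$. By Jensen's inequality,

$$\|Ez\|^\ell\le\|E^\ell z\|\le(1+e^{2/\alpha})\phi^\ell.$$

It follows that $\|E(I-\Pi)\|\le\phi+\alpha^8$. This also holds trivially when $\Pi=I$.

Now $F+F^T=E-(I-\Pi)E(I-\Pi)$, and so

$$(I-F)^T(I+E)(I-F)=I+(I-\Pi)E(I-\Pi)+O(\alpha^{10}).$$

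Taking (33) into account, the left side of (35) is at most $\phi+O(\alpha^8)\le\phi_l$.

The update uses $\tilde O(1)$ matrix products with two dimensions $\tilde O(m)$ and one dimension $\min(n_j,m)$, together with factorizations of that smaller order. Cutting the matrices into square blocks, we see that it takes $\tilde O(m^25^{0.4j})$ operations. At most $l/2^j$ of the first $l$ updates have level $j$. Since $5^{0.4}<2$, the total is $\tilde O(lm^2)$. □

### 5.4. Carrying out a move

The vectors $x$ and $s$ are not rewritten whenever $\beta$ changes. Each block stores its parts of $\bar x$, $\bar s$, $g$, $g^\parallel$, $g^\perp$, $q^\perp$ and $q-q^\parallel$, and the inner products of the last five. It also stores the elapsed time, $\int\beta\,dt$ and the integral (18), all measured from its last refresh.

By (16), these data determine the current values of the block, which are written out only at a refresh or at the end of a move. After a refresh, $O(K+1)$ operations suffice to solve (17), find the instant of the next refresh, and advance all the scalars to that instant. Thus each refresh accounts for $\tilde O(m)$ operations.

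## 6. Computational Complexity

**Proof of Theorem 2:** As long as no call fails, Propositions 6 and 8 show by induction that Step 2 succeeds and (29) holds in every major iteration.

A major iteration has $\tilde O(K+1)$ refreshes, which take $\tilde O(m^2)$ operations in all. It computes $r$ and $CC^Tr$ only $\tilde O(1)$ times, and its metric costs $\tilde O(m^2)$ operations on average. By (19), the total work, including the computation of $C_0$, is $\tilde O(m^{5/2})$. The number of moves is $\tilde O(\sqrt m)$.

There are $e^{O(L)}\alpha^{-O(1)}$ randomized calls, so all succeed with probability at least $1-e^{-L}$. We stop the algorithm if it exceeds the operation bound. At termination, $\nu\le e^{-L}$. Proposition 3 with $\zeta=e^{-1/\alpha}$ then provides the required $\tilde x$. □

**Proof of Theorem 1:** Start by routing the demands of each origin along a search tree. This flow has $X_a\le1$ and optimality gap at most $m$. Given the current flow, construct $\hat f_a$ and problem (4), and let $x$ be the output of Theorem 2.

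Since $Gx=d$, each origin has an exact flow in its augmented network. Cancel its cycles. No flow then enters $o_k$, because $o_k$ is the only source. Transfer the flow on each remaining artificial arc $(o_k,i)$ to the search tree path from $o_k$ to $i$, and cancel cycles again. In $\tilde O(m)$ operations per origin, this gives a feasible solution of (1) with totals $X_a'\le1$.

Let $\Phi$ be the total flow on artificial arcs in $x$. By (3),

$$X_a'\le\sum_jy_{aj}+y_a^-+|r_a|+\Phi.$$

The functions $f_a\le\hat f_a$ are nondecreasing and $1$-Lipschitz, and artificial variables cost at least $m$ per unit. Therefore

$$\sum_af_a(X_a')\le\sum_af_a(0)+c^Tx+\|r\|_1.$$

By Theorem 2, $c^Tx+\|r\|_1$ exceeds the optimal value of (4) by at most $(7p+\|c\|_1)e^{-L}$. This is at most $\delta$ for a suitable $L=O(\log(m/\varepsilon))$.

The average of the current flow and an acyclic optimal flow of (1) gives a feasible solution of (4) with no artificial flow. By Proposition 1, the new optimality gap is thus at most half the old one plus $3m\delta$. After $\lceil\log_2(2m/\varepsilon)\rceil$ repetitions, it is at most $\varepsilon/2+6m\delta\le\varepsilon$. For our choice of $L$, the total failure probability is at most $\varepsilon$. □

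Because the accuracy enters only through its logarithm, steep penalties are affordable. This gives the following consequences, stated in the original units. Each holds with probability at least $1-\varepsilon$.

**Proposition 9.** (i) Suppose that (1) is feasible under capacities $X_a\le\bar c_a$, and that each $f_a$ is convex, nondecreasing and $\Lambda$-Lipschitz on $[0,\bar c_a]$. Within the bound of Theorem 1, we can find a flow that meets all demands and exceeds the capacities by at most $\varepsilon D$ in total. For this flow, $\sum_af_a(\min(X_a,\bar c_a))$ is at most the capacitated optimal value plus $\varepsilon\Lambda D$.

(ii) Let $f_a(X)=X/(\bar c_a-X)$ on $[0,\bar c_a)$, and let an upper bound $U$ on the optimal value be given. A feasible flow with $X_a<\bar c_a$ and cost within $\varepsilon$ of the optimum can be found in

$$m^{5/2}\log^{O(1)}\!\big(m(U+2)(1+D/\min_a\bar c_a)/\varepsilon\big)$$

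operations.

(iii) If, in Theorem 1, each $f_a$ has a $\Lambda'$-Lipschitz derivative on $[0,D]$, then the travel times $u_a=f_a'(X_a)$ satisfy $\|u-u^*\|^2\le2\varepsilon\Lambda\Lambda'D$, where $u^*$ is the vector of equilibrium travel times.

Proof: (i) Extend $f_a$ beyond $\bar c_a$ with slope $2m\Lambda/\varepsilon$, and apply Theorem 1 with tolerance $\varepsilon^2/(2m)$. The extended cost of the output is at most the capacitated optimal value plus $\varepsilon\Lambda D$. That optimal value is at most $\sum_af_a(0)+m\Lambda D$. Hence the total excess is at most $(m+\varepsilon)\varepsilon D/(2m)\le\varepsilon D$.

(ii) Replace $f_a$ by its tangent beyond the point where $f_a=U+1$. The slope there is $(U+2)^2/\bar c_a$. The new function does not exceed $f_a$, so Theorem 1 gives a flow whose modified cost is at most the original optimal value plus $\varepsilon$. This is less than $U+1$, so no arc flow lies in the modified range.

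(iii) Let $X^*$ be the totals of an acyclic optimal flow, so that $u_a^*=f_a'(X_a^*)$. Then

$$f_a(X_a)-f_a(X_a^*)-u_a^*(X_a-X_a^*)\ge(u_a-u_a^*)^2/(2\Lambda').$$

Sum over $a$, and use the optimality condition $\sum_au_a^*(X_a-X_a^*)\ge0$. □

In particular, Theorem 1 and part (iii) apply to the polynomial cost functions of the traffic assignment problems in [12].

## 7. Conclusion

We have shown that multicommodity flow problems with convex, nondecreasing, Lipschitz arc costs can be solved to high accuracy by a randomized algorithm in $\tilde O(m^{5/2})$ operations, for any number of commodities. The dimension of the dual controls both the number of changes of the travel times, $\tilde O(\sqrt m)$, and the average work per change, $\tilde O(m^2)$.

The result is a bound on operations with real numbers, and we have not analyzed bit complexity. It relies on fast matrix multiplication and carries a high power of the logarithm, so we make no claim about practical speed. Whether the exponent $5/2$ can be lowered when every node is an origin remains open.
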